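# Does Counting Logic Need Multiplication to Eliminate Targeted Messages?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grohe and Rosenbluth (LICS 2024) proved that the modal and the guarded fragment of first-order logic with counting are equally expressive. They deduced that targeted messages add no power to families of graph neural networks of polynomial size and bounded depth. Their proof hashes sets of numbers modulo primes.

We determine how much arithmetic the logical theorem needs. We consider the two fragments with addition, counting terms that bind one variable at a time, polynomially bounded number variables, and an *arbitrary* set of built-in numerical relations. We prove that they are equally expressive if and only if multiplication is definable. If it is not, a fixed query separates them on unlabelled trees. The modal fragment then also splits into an infinite hierarchy, graded by how many numbers may be passed across an edge. In particular, the fragments differ over Presburger arithmetic. A predicate for the numbers $2^i$ makes them coincide, whereas a predicate for the numbers $2^{2^i}$ does not.

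## 1 Introduction

Whether a message may depend on its recipient looks like a question about communication. We show that in first-order logic with counting, the answer is decided by a property of the number sort alone.

### Targeted Messages

A counting logic can inspect the neighbours $x'$ of a vertex $x$ through terms of two kinds:
$$\#x'.\big(E(x,x')\wedge\psi(x')\big)\qquad\text{and}\qquad \#x'.\big(E(x,x')\wedge\psi(x,x')\big).$$
The first kind is *modal* and the second is *guarded*. They correspond to graph neural networks (GNNs) whose messages depend on the sender only, and on both sender and recipient, respectively [6, 7].

Grohe and Rosenbluth [7] proved that the resulting fragments $\mathsf{MFO{+}C}$ and $\mathsf{GFO{+}C}$ express the same unary queries on undirected graphs. This is their main logical result, and their theorem on polynomial-size bounded-depth GNNs is derived from it. It is possible because $\psi$ may have free *number* variables, through which a vertex can hand a few numbers to its neighbours.

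**Example 1.1** ([7, Example 1.2]). Let $\operatorname{Deg}(v)$ be the set of degrees of the neighbours of $v$. The query $\mathcal Q_2$ selects the vertices $v$ that have a neighbour $v'$ with $\operatorname{Deg}(v)=\operatorname{Deg}(v')$. If $D(x,y)$ is the modal formula for "$y\in\operatorname{Deg}(x)$", then $\mathcal Q_2$ is expressed by the guarded formula
$$\exists x'\Big(E(x,x')\wedge\forall y<\mathsf{ord}.\big(D(x,y)\leftrightarrow D(x',y)\big)\Big).\tag{1.A}$$
Here $\mathsf{ord}$ denotes the order of the graph. An unbounded set does not fit into finitely many number variables. The modal formula of [7] therefore passes a residue of the set's binary encoding modulo a prime.

### Arithmetic

Formula (1.A) only tests numbers for equality, yet its translation uses primes and division. Could a better translation manage with order alone, with addition, or with addition and a few well-chosen predicates?

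To ask this question we must count one variable at a time, as in the classical counting logics [5, 16], because the number of pairs $(y_1,y_2)$ with $y_1<a$ and $y_2<b$ is already $ab$. For a set $\mathcal R$ of relations on $\mathbb N$, let $\mathsf{MU}[\mathcal R]$ and $\mathsf{GU}[\mathcal R]$ be the modal and the guarded fragment with this *unary* counting, addition, and the built-in relations $\mathcal R$. As in [7], number variables are bounded polynomially in the order of the graph.

We say that $\mathcal R$ *yields multiplication* if a formula without vertex variables defines multiplication on $\{0,\dots,\mathsf{ord}\}$. The *width* of a formula is the largest number of number variables that it passes across an edge in one counting term. Section 3 has the formal definitions.

**Theorem 1.2.** *For every set $\mathcal R$ of numerical relations, the following are equivalent.*

1. *$\mathcal R$ yields multiplication.*
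2. *$\mathsf{MU}[\mathcal R]$ and $\mathsf{GU}[\mathcal R]$ are equally expressive.*
3. *Some $\mathsf{MU}[\mathcal R]$-formula expresses $\mathcal Q_2$ on unlabelled trees.*
4. *There is an $r$ such that every unary query expressible in $\mathsf{MU}[\mathcal R]$ is expressible by an $\mathsf{MU}[\mathcal R]$-formula of width at most $r$.*
5. *$\mathsf{MU}[\mathcal R]$ is as expressive as the full logic $\mathsf{GFO{+}C}$ with built-in relations $\mathcal R$.*

The relations in $\mathcal R$ may have any arity and need not be computable. So among all these arithmetics, the theorem of Grohe and Rosenbluth extends to none in which multiplication is undefinable. Moreover, their example $\mathcal Q_2$ is a complete test case: an arithmetic that makes this one query modal makes every guarded query modal.

**Corollary 1.3.** *$\mathsf{GU}[\mathcal R]$ is strictly more expressive than $\mathsf{MU}[\mathcal R]$ if all relations in $\mathcal R$ are Presburger-definable, and also if $\{2^{2^i}\mid i\in\mathbb N\}$ is added to such an $\mathcal R$. The two logics are equally expressive if $\mathcal R$ contains $\{2^i\mid i\in\mathbb N\}$.*

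That (1) implies the other assertions follows quickly from [7]. Our contribution is the converse, and it has three steps.

First, if multiplication is undefinable, then every definable test with $r$ parameters on points of $\mathbb N^{2r+1}$ is locally invariant in some short direction. The direction depends on the parameters, but one location works for all of them (Lemma 4.6).

Second, we take two multisets of displacement vectors that no such test can distinguish by counting, exactly one of which contains the zero vector. From them we build two trees.

The third step removes a circularity. After one round of messages, a vertex has seen counts that depend on our multisets, and it can use them to form new tests. We therefore make the trees locally translation invariant, so that the multisets enter the tests only as a short piece of advice. We then show that the length of the invariant directions can be bounded before the advice is chosen (Lemma 4.7).

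We end the introduction with related work. The closest result is the equivalence theorem of [7]; we know of no earlier converse to it. The survey [12] covers later developments on logic and GNNs, and [15] treats recurrent GNNs. The modal and guarded Presburger logics of [1] have no number variables and are studied there for their satisfiability problem. It is known that unary counting and addition do not define multiplication [13, 16]. Hella, Kontinen and Luosto [9] give a sufficient condition for a unary predicate to supply it, and Lemma 4.1 is a variant of their method. Local periodicity is the basis of Muchnik's criterion for Presburger definability [14], which Bès [2] adapted to obtain multiplication in monadic second-order logic. These two results concern unbounded quantification. The choice of local minima in Lemma 4.4 follows marker arguments from symbolic dynamics and string algorithms [10, 11]. Our two multisets form a *switching component* in the sense of discrete tomography [8].

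Section 2 fixes notation. Section 3 defines the logics and proves the easy implications of Theorem 1.2. Section 4 contains the arithmetical part of the lower bound, and Section 5 constructs the trees.

## 2 Preliminaries

Intervals $[a,b]$ consist of integers, and $[k]:=[1,k]$. A *run* of a set of integers is a maximal interval contained in it, and its *length* is its number of points. Boldface letters denote tuples, and $\|\cdot\|$ is the maximum norm. We call a function *elementary* if it is bounded by a tower of exponentials of fixed height. The truth value of a statement $\psi$ is $[\![\psi]\!]\in\{0,1\}$.

Graphs are finite, simple and undirected, and they may have vertex labels. A *unary query* assigns to each graph a set of its vertices, invariantly under isomorphism. Two logics are *equally expressive*, written $\equiv$, if they express the same unary queries.

## 3 First-order Logic with Unary Counting

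### 3.1 The Modal and Guarded Fragments

There are two vertex variables, which we call $x,x'$ in either order, and infinitely many number variables. The terms and formulas of $\mathsf{GU}[\mathcal R]$ are generated by four rules.

- (i) Number variables, $0$, $1$ and $\mathsf{ord}^d$ for $d\ge1$ are terms, and so are sums of terms.
- (ii) Comparisons $\theta\le\theta'$ of terms, atoms $R(y_1,\dots,y_k)$ with $R\in\mathcal R$, and equality, edge and label atoms on vertex variables are formulas. So are Boolean combinations of formulas.
- (iii) If $\theta$ is a term and $\psi$ a formula, then $\#(y<\theta).\psi$ is a term.
- (iv) If $\psi$ is a formula, then $\#x'.(E(x,x')\wedge\psi)$ is a term.

Terms (iii) and (iv) count the numbers below $\theta$ and the neighbours of $x$, respectively, that satisfy $\psi$. Quantifiers abbreviate comparisons of such terms with $0$ or $1$. We call $\psi$ in (iv) a *body*. In $\mathsf{MU}[\mathcal R]$, the variable $x$ must not be free in the body. The *width* of a formula is the maximum number of free number variables of its bodies.

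The logics $\mathsf{MFO{+}C}[\mathcal R]$ and $\mathsf{GFO{+}C}[\mathcal R]$ of [7] also allow products of terms, and they allow (iii) and (iv) to bind further bounded number variables simultaneously.

The set $\mathcal R$ *yields multiplication* if there is an $\mathsf{MU}[\mathcal R]$-formula $\mu(y_1,y_2,y_3)$ without vertex variables such that, for all $n$ and all $a,b,c\le n$, the formula $\mu(a,b,c)$ holds in graphs of order $n$ exactly if $ab=c$. Replacing each $\mathsf{ord}^j$ by $\mathsf{ord}^{dj}$ then defines multiplication on $[0,n^d]$.

**Example 3.1.** Let $\mathcal Q_2^k$ select the vertices $v$ that are selected by $\mathcal Q_2$ and satisfy $|\operatorname{Deg}(v)|\le k$. Let $\sigma(x,\mathbf y)$ be $\forall y<\mathsf{ord}.\big(D(x,y)\leftrightarrow\bigvee_{i\le k}y=y_i\big)$. Then
$$\exists y_1<\mathsf{ord}\cdots\exists y_k<\mathsf{ord}.\Big(\sigma(x,\mathbf y)\wedge\exists x'\big(E(x,x')\wedge\sigma(x',\mathbf y)\big)\Big)$$
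is an $\mathsf{MU}[\emptyset]$-formula of width $k$ that expresses $\mathcal Q_2^k$.

We shall use a normal form. For every $\mathsf{MU}[\mathcal R]$-formula $\varphi(x)$ there is a $d$ such that all values arising in its evaluation on graphs of order $n\ge2$ are at most $n^d$. Let all number variables range over $[0,n^d]$, and name the value of every subterm by a new variable. This gives an equivalent *flat* formula of the same width. Its numerical atoms are
$$y+y'=y'',\quad y\le y',\quad y=0,\quad y=1,\quad y=\mathsf{ord}^j,\quad R(\mathbf y),$$
and it is built by Boolean connectives, quantifiers $\exists y$, and the operators $y=\#y'.\psi$ and $y=\#x'.(E(x,x')\wedge\psi)$.

We regard the guard $E(x,x')$ as part of the operator. Since $\varphi$ is modal and has one free vertex variable, each subformula then has at most one free vertex variable.

### 3.2 Equivalence in the Presence of Multiplication

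**Theorem 3.2** ([7]). *For every $\mathcal R$ we have $\mathsf{MFO{+}C}[\mathcal R]\equiv\mathsf{GFO{+}C}[\mathcal R]$.*

In [7] this is stated for $\mathcal R=\emptyset$ (Theorem 1.3) and for the set of all numerical relations (Section 3.2). Both statements are proved by the same translation. It copies built-in atoms and introduces no new built-in relation, so it applies to every $\mathcal R$.

**Lemma 3.3.** *If $\mathcal R$ yields multiplication, then every unary query expressible in $\mathsf{MFO{+}C}[\mathcal R]$ is expressible by an $\mathsf{MU}[\mathcal R]$-formula of width at most $1$.*

*Proof.* One-vertex graphs are handled by a case distinction on the labels. On the other graphs we may assume that all number variables are bounded by powers of $\mathsf{ord}$ [7, Section 3.3]. After naming intermediate values, we replace each product by its defining formula. We can now code a tuple of number variables by a single one, so counting tuples of numbers reduces to rule (iii).

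It remains to treat terms that bind $x'$ together with a tuple $\mathbf y$. Such a term is the sum, over the neighbours $x'$ of $x$, of a term $\theta(x')$ that counts tuples $\mathbf y$ and is bounded by some $\mathsf{ord}^d$. This sum is the number of pairs $(i,j)$ with $i<\mathsf{ord}^d$, $j<\mathsf{ord}$ and
$$j<\#x'.\big(E(x,x')\wedge i<\theta(x')\big).$$
This is a modal condition, and we can count pairs of numbers.

Finally, we code the free number variables of each body by one number, which is decoded inside the body. ∎

## 4 Arithmetic without Multiplication

Fix a finite set $\mathcal R$ and an integer $e\ge2$. For $N\ge2$, let $M:=N^e$, and let $\mathfrak A_N$ be the structure on $[0,M]$ with order, the ternary addition relation, and the relations in $\mathcal R$. In this section, a *formula* is a first-order formula over these structures that may use the operator $y=\#y'.\psi$.

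A formula may have designated *parameter* variables. An *instance* of it at $N$ is a relation obtained by giving the parameters arbitrary values in $[0,M]$. Finitely many formulas can be merged into one, using a further parameter to select among them. When we say that a relation is *definable*, we mean that it is an instance of a formula that depends neither on $N$ nor on any parameter values.

### 4.1 Tiny Functions

Let
$$\operatorname{Mul}(s,N):=\{(a,b,ab)\mid a\le s\}\cap[0,N]^3 .$$
A function $s=s(N)$ with values in $\mathbb N$ is *tiny* if there is one formula that has $\operatorname{Mul}(s(N),N)$ as an instance at every $N$. The name is justified by Lemma 4.2(3).

For a formula $\mu$, let $s_\mu(N)$ be the largest $s\le N$ such that $\operatorname{Mul}(s,N)$ is an instance of $\mu$, or $0$ if there is none. Then $s_\mu$ is tiny. This is how we obtain bounds that hold for all parameter values at once.

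**Lemma 4.1.** *Let $C$ be a positive integer constant. Suppose that a definable equivalence relation on a subset of $[0,M]$ has at least $k$ classes with at least $\ell$ elements each, where $1\le k,\ell\le M$. With $k,\ell,N$ as additional parameters, the following are definable:*

1. *the products $ab\le M$ with $a\le k$ and $b\le\ell$;*
2. *the relation $\operatorname{Mul}(\min\{k,\ell\},N)$, provided that $k\ell\ge N/C$.*

*Proof.* Order the classes of size at least $\ell$ by their least elements. The rank of a class, and the rank of an element within its class, are unary counts. The product $ab$ is the number of elements that are among the first $b$ of one of the first $a$ classes. This proves (1).

Since multiplication is commutative, we may assume $k\le\ell$ in (2). Every $b\le N/k$ is a sum of $C$ numbers that are at most $\ell$. So the products $ab$ with $a\le k$ and $b\le N/k$ are definable.

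Now let $a\le k$ and $b,ab\le N$. Write $b=kb_1+b_0$ with $b_0<k$. Then $ab=k(ab_1)+ab_0$. All products used here are available, because $b_1,ab_1\le N/k$ and $b_0\le\ell$. ∎

**Lemma 4.2.**

1. *Constant functions are tiny. So is every function bounded by an elementary function of finitely many tiny functions.*
2. *If $N\mapsto N$ is tiny, then $\mathcal R$ yields multiplication.*
3. *If $\mathcal R$ does not yield multiplication, then there is an infinite set $\mathcal N\subseteq\mathbb N$ such that every tiny $s$ satisfies $s(N)<N$ for all but finitely many $N\in\mathcal N$.*

*Proof.* (1) Multiplication by a constant is repeated addition. With an extra parameter we can pass to a smaller function, or to the maximum of two functions. It remains to show that if $s$ is tiny, then so are $s^2$ and $2^s$. We may assume $1\le s\le N$.

Every $a\le s^2$ can be written as $sa_1+a_0$ with $a_0,a_1\le s$, and then $ab=s(a_1b)+a_0b$. If $a,b,ab\le N$, all intermediate values are at most $N$. Hence $s^2$ is tiny.

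Let $s'\le s$ be maximal such that $Q:=\operatorname{lcm}(1,\dots,s')\le\sqrt N$. Congruence modulo $Q$ on $[0,N]$ is definable: the difference must be divisible by every $a\in[s']$. This relation has $Q$ classes of size at least $\lfloor N/Q\rfloor\ge Q$. So $Q$ is tiny by Lemma 4.1(2) with $C=2$.

If $s'=s$, then $Q\ge2^{s-1}$, by the standard bound $\operatorname{lcm}(1,\dots,s)\ge 2^{s-1}$ [4]. Otherwise $Qs>\sqrt N$. In both cases the tiny function $(2Qs)^2$ is at least $\min\{2^s,N\}$. Since $\operatorname{Mul}(2^s,N)=\operatorname{Mul}(\min\{2^s,N\},N)$, the function $2^s$ is tiny.

(2) A relation on $[0,N]$ is the multiplication table exactly if it obeys the recursion $0\cdot b=0$, $(a+1)b=ab+b$. This is a first-order condition on the parameters of an instance. We can therefore quantify over parameters that satisfy it. The result is an $\mathsf{MU}[\mathcal R]$-formula, with $\mathsf{ord}$ in place of $N$ and all variables at most $\mathsf{ord}^e$.

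(3) By (1) and (2), every tiny function is smaller than $N$ infinitely often. Enumerate all formulas as $\mu_1,\mu_2,\dots$. Choose $N_1<N_2<\cdots$ with $s_{\mu_1}(N_i)+\dots+s_{\mu_i}(N_i)<N_i$, and let $\mathcal N:=\{N_1,N_2,\dots\}$. If $\mu_j$ witnesses that $s$ is tiny, then $\min\{s(N),N\}\le s_{\mu_j}(N)$. Hence $s(N_i)<N_i$ for all $i\ge j$. ∎

### 4.2 Periodicity

**Lemma 4.3.** *For every formula whose instances are subsets of $[0,N]$ and every $\varepsilon\in(0,1)$, there is a tiny $t_0$ with the following property. For all $N$, all integers $t\ge t_0(N)$ and all instances $Y$, the runs of $Y$ of length between $t$ and $N/t$ contain at most $\varepsilon N$ points in total.*

*Proof.* Call these runs *medium*, and suppose that they contain more than $\varepsilon N$ points. Then $t\le N/t$, and there are more than $\varepsilon t$ medium runs. Let $k:=\lfloor\varepsilon t/2\rfloor$, and suppose that $k\ge1$. We show that $\operatorname{Mul}(k,N)$ is definable.

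Let $\ell$ be the length of the $k$th longest medium run. By Lemma 4.1(1), the multiples of $k$ up to $\ell$ are definable. The medium runs longer than $\ell$ contain at most $kN/t\le\varepsilon N/2$ points. So the other medium runs contain more than $\varepsilon N/2$ points.

Cut each of these other runs, from its left end, into blocks of exactly $k$ points, and discard the remainder. The blocks are definable, and they cover at least half of each such run. Their number $\ell'$ therefore satisfies
$$k\ell'>\varepsilon N/4\qquad\text{and}\qquad \ell'>N/(2t)\ge t/2\ge k .$$
By Lemma 4.1(2), $\operatorname{Mul}(k,N)$ is an instance of a formula $\mu$ that depends only on $\varepsilon$ and the given formula.

Thus $k\le s_\mu(N)$, and $t_0:=\lceil2(s_\mu+1)/\varepsilon\rceil$ has the required property. ∎

A relation $\Gamma\subseteq V\times[0,M]^l$ defines a *colouring* of $V$: the colour of $v$ is the row $\{\mathbf z\mid(v,\mathbf z)\in\Gamma\}$. For a definable colouring, both equality of colours and their lexicographic order are definable. The common refinement of a fixed number of definable colourings is again a definable colouring.

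**Lemma 4.4.** *For every formula whose instances are colourings of $[0,N]$ and every $\varepsilon\in(0,1)$, there is a tiny $t_0$ with the following property. Let $t\ge t_0(N)$ and $q:=t!$. Let $c$ be an instance with at most $K$ colours, where $t^2(2K)^{q+1}\le N$. Then there are at most $t$ disjoint intervals that cover all but $\varepsilon N$ points of $[0,N]$, such that every point $w$ in them satisfies $w+q\le N$ and $c(w+q)=c(w)$.*

*Proof.* Split $[0,N-q]$ into
$$Y:=\{w\mid c(w+q)=c(w)\}\qquad\text{and}\qquad B:=\{w\mid c(w+q)\ne c(w)\}.$$
The *window* of $w\in B$ is $(c(w),\dots,c(w+q))$. Two points $w,w+p\in B$ with $1\le p\le t$ have different windows. Otherwise $c(w+i)=c(w+i+p)$ for all $i\le q$, and since $p$ divides $q$, we would get $c(w)=c(w+q)$.

Let $U$ consist of the $w\in B$ whose window is lexicographically least among the points of $B$ within distance $t$ of $w$. Distinct points of $U$ are more than $t$ apart. From any point of $B\setminus U$ we can move a distance of at most $t$ to a point of $B$ with a smaller window. Fewer than $K^{q+1}$ such moves lead to $U$. Hence every point within distance $t$ of $B$ is within distance $\rho:=tK^{q+1}$ of $U$. Let
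$$Y':=\{w\in[0,N]\mid 0<\operatorname{dist}(w,U)\le\rho\}.$$
Every run of $Y'$ has length at most $2\rho\le N/t$. It has length at least $t$ unless it contains $0$ or $N$.

The sets $Y$ and $Y'$ are instances of fixed formulas, with $t,q,\rho$ among the parameters. Put $\eta:=\varepsilon/4$. Choose a tiny $t_0\ge1/\eta$ that satisfies Lemma 4.3 for both formulas and for $\eta$. Then
$$|Y'|\le\eta N+2t\qquad\text{and}\qquad|U|\le\eta N+1 .$$

Our intervals are the runs of $Y$ that are longer than $N/t$. There are at most $t$ of them. At most $\eta N$ points lie in medium runs of $Y$. Every other uncovered point $w$ has a point $w'\in[0,N]\setminus Y$ with $w\le w'<w+t$. For at most $q+t$ points $w$ we have $w'>N-q$. For the rest, $w'\in B$ and hence $w\in U\cup Y'$.

In total, at most $3\eta N+3t+q+1$ points are uncovered. This is at most $\varepsilon N$, because $3t+q+1\le t2^{q+1}\le N/t\le\eta N$. ∎

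For the next two lemmas, *assume that $\mathcal R$ does not yield multiplication*, and fix $\mathcal N$ as in Lemma 4.2(3). "For large $N$" means "for all but finitely many $N\in\mathcal N$". Thus every elementary function of tiny functions is smaller than $N$ for large $N$.

**Lemma 4.5.** *Consider a formula for colourings $c$ of $[0,N]$, a formula for functions $f:[0,N]\to[0,M]^r$, and $\varepsilon\in(0,1)$. There are tiny $q,C\ge1$ such that the following holds for all tiny $h,K\ge1$ and for large $N$. For every instance $c$ with at most $K$ colours and every instance $f$ that is a function, all but $\varepsilon N$ points $w\in[0,N]$ satisfy*
$$w+jq\le N,\qquad c(w+jq)=c(w),\qquad\|f(w+jq)-f(w)\|\le Ch^2\qquad\text{for all }j\in[0,h].$$

*Proof.* With $q$ as a parameter, refine $c$ by recording, for each $i\in[r]$, whether $w+q\le N$ and $f_i(w+q)\ge f_i(w)$. The refinement has at most $2^rK$ colours. Apply Lemma 4.4 to its formula and to $\varepsilon/3$, and set $t:=t_0$ and $q:=t!$.

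For large $N$ we obtain at most $t$ intervals. They split into at most $tq$ arithmetic progressions of difference $q$. Each progression is definable, since $q$ is tiny. Each $f_i$ is monotone along each progression, including the step after its last point.

Call a point $w$ of a progression a *$\lambda$-jump of $f_i$* if $|f_i(w+q)-f_i(w)|\ge\lambda$. By monotonicity, the half-open intervals between $f_i(w)$ and $f_i(w+q)$ are disjoint as $w$ ranges over one progression.

Suppose that $1\le\lambda\le\sqrt N$ and that some progression has at least $N/\lambda$ such jumps. By Lemma 4.1(2), $\operatorname{Mul}(\lambda,N)$ is then an instance of a formula $\mu$ that does not depend on $h$, $K$ or $\lambda$. So if $s_\mu<\lambda\le\sqrt N$, every progression has fewer than $N/\lambda$ such jumps.

Let $C:=s_\mu+\lceil3rtq/\varepsilon\rceil$ and $\lambda:=Ch$. For large $N$ we have $\lambda\le\sqrt N$. So there are at most $rtqN/\lambda\le\varepsilon N/(3h)$ points that are $\lambda$-jumps of some $f_i$. Discard

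- the points outside the intervals;
- the last $hq$ points of each interval;
- the points $w$ for which one of $w,w+q,\dots,w+(h-1)q$ is a $\lambda$-jump.

For large $N$, each of the three groups has at most $\varepsilon N/3$ points. The remaining points have the asserted properties, as $h\lambda=Ch^2$. ∎

In the next lemma, it is essential that $s$ is chosen before $S$ and $K$.

**Lemma 4.6.** *Let $r\ge1$ and $m:=2r+1$. For every formula whose instances are colourings of $[0,M]^m\times[0,M]^r$, there is a tiny $s\ge1$ such that the following holds for all tiny $S,K\ge1$ and for large $N$.*

*For every instance $c$ with at most $K$ colours there is a point $\mathbf b\in[0,N]^m$ with this property: for every $\mathbf y\in[0,M]^r$ there is a $\mathbf d\in\mathbb Z^m$ with $0<\|\mathbf d\|\le s$, $\mathbf b+\mathbf d\in[0,N]^m$, and*
$$c(\mathbf a+\mathbf d,\mathbf y)=c(\mathbf a,\mathbf y)\qquad\text{for all }\mathbf a\in\mathbf b+[0,S]^m .$$

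*Proof.* For the moment, treat $s$ and $S$ as parameters. Call $\mathbf y$ *rigid at* $\mathbf b$ if no such $\mathbf d$ exists. This is a definable condition.

If the conclusion fails for $c$, then every $\mathbf b$ in the cube $[0,N]^m$ has a rigid tuple. Let $f(\mathbf b)$ be the lexicographically least one, and colour the cube by
$$c'(\mathbf b):=\big(c(\mathbf b+\boldsymbol\delta,f(\mathbf b))\big)_{\boldsymbol\delta\in[0,S]^m}.$$
This colouring is definable and has at most $K^{(S+1)^m}$ colours.

The restrictions of $c'$ and $f$ to axis-parallel lines of the cube are instances of two fixed formulas. Lemma 4.5, applied to these formulas with $\varepsilon:=1/(2m)$, gives tiny functions $q$ and $C$. Set
$$h:=2(3mC)^r\qquad\text{and}\qquad s:=qh .$$

Now let $S,K$ be tiny, let $N$ be large, and suppose that the conclusion fails for $c$. Call a point of the cube *$i$-bad* if it is exceptional, in the sense of Lemma 4.5, on its line in direction $i$. For each $i$, at most a fraction $\varepsilon$ of the points are $i$-bad.

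For $\mathbf j\in[0,h]^m$, walk from $\mathbf b$ to $\mathbf b+q\mathbf j$ in $m$ moves, where the $i$th move adds $qj_i$ to coordinate $i$. The walk *succeeds* if, for each $i$, the $i$th move starts at a point of the cube that is not $i$-bad. A move from such a point ends in the cube, so the first failure of a walk occurs at a bad point.

For fixed $\mathbf j$ and $i$, the start of the $i$th move determines $\mathbf b$. Hence, for fixed $\mathbf j$, the walk fails for at most a fraction $m\varepsilon=1/2$ of all $\mathbf b$. By averaging, there is a $\mathbf b$ from which at least $(h+1)^m/2$ walks succeed.

The endpoints of these walks are distinct, and they all have the colour $c'(\mathbf b)$. Their $f$-values are within distance $mCh^2$ of $f(\mathbf b)$. So the number of possible values is at most
$$(2mCh^2+1)^r\le(3mC)^rh^{2r}=h^m/2<(h+1)^m/2 .$$
Two endpoints $\mathbf b'$ and $\mathbf b'+\mathbf d$ therefore have the same value $\mathbf y$, and $0<\|\mathbf d\|\le qh=s$. The equality $c'(\mathbf b'+\mathbf d)=c'(\mathbf b')$ now says that $c(\mathbf a+\mathbf d,\mathbf y)=c(\mathbf a,\mathbf y)$ for all $\mathbf a\in\mathbf b'+[0,S]^m$. Thus $\mathbf y=f(\mathbf b')$ is not rigid at $\mathbf b'$, a contradiction. ∎

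### 4.3 Eliminating Advice

A *formula with advice* may use an additional unary relation symbol $X$. The relation that it defines need not be definable without $X$. But if $X$ lies in a short initial segment, this relation is a union of colour classes of a definable colouring with few colours. No assumption on $\mathcal R$ is needed here.

**Lemma 4.7.** *For every formula $\varphi(\mathbf z)$ with advice there are a formula $\gamma$ without advice and an elementary function $F$ with the following property. For all $L\ge2$, all $X\subseteq[L]$ and all $N\ge F(L)$, some instance of $\gamma$ at $N$ is a colouring of the tuples $\mathbf z$ with at most $F(L)$ colours, such that the colour of $\mathbf z$ determines the truth value of $\varphi(\mathbf z)$ in $(\mathfrak A_N,X)$.*

*Proof.* Let $H:=(L^2)!$, and let $p_j$ be the $j$th prime. We enlarge $F$ as we go, so that $N$ exceeds all elementary functions of $L$ that occur.

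*Claim 1. Suppose that a definable equivalence relation has at least $k$ classes of size at least $H$, where $k\le L$. Then, with $k$ and $H$ as further parameters, the relation "$j\in[k]$, $u\le H$ and $p_j$ divides $u$" is definable. Every subset of $[k]$ equals $\{j\in[k]\mid p_j\text{ divides }u\}$ for some $u\le H$.*

*Proof.* The case $k\le1$ needs only addition. For $k\ge2$ we have $p_k\le k^2$. By Lemma 4.1(1), the products $ab$ with $a\le k$ and $b\le H$ are definable. As in the proof of Lemma 4.2(1), it follows that divisibility of numbers up to $H$ by numbers up to $k^2$ is definable. So the primes up to $k^2$ are definable, and their ranks are unary counts. Finally, a product of distinct primes up to $L^2$ is at most $H$. ⌟

We proceed by induction on $\varphi$. For an atom without $X$, the colour is the truth value. For $X(z)$, it is $\min\{z,L+1\}$. For Boolean connectives we take common refinements. Quantifiers reduce to counting, by fixing $y=0$ in the remaining case, which is
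$$\varphi(\mathbf z,y)=\big(y=\#w.\psi(\mathbf z,w)\big).$$

Let $c$ be the colouring for $\psi$, with at most $K$ colours, where $K$ is elementary in $L$. For a colour $\kappa$, let $n_\kappa(\mathbf z)$ be the number of $w$ with $c(\mathbf z,w)=\kappa$. Call $\kappa$ *heavy at* $\mathbf z$ if $n_\kappa(\mathbf z)\ge H$. We give a formula for each of two cases, and $\gamma$ selects between them by a parameter.

*Case 1: some $\mathbf z$ has at least $L$ heavy colours.* By Claim 1 with $k=L$, the set $X$ is an instance of a fixed formula without advice. We substitute this formula for $X$ in $\varphi$ and colour each tuple by its truth value.

*Case 2: every $\mathbf z$ has fewer than $L$ heavy colours.* List the heavy colours at $\mathbf z$ in lexicographic order as $\kappa_1,\dots,\kappa_k$. The number $k$, and the rank of a heavy colour in this list, are definable from $\mathbf z$: we count the elements $w$ that are least in their colour class. For $u\le H$, let
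$$\Sigma_u(\mathbf z):=\sum_{j\in[k],\ p_j\mid u}n_{\kappa_j}(\mathbf z).$$
By Claim 1, this sum is a single unary count over $w$. The new colour of $(\mathbf z,y)$ records

- (a) the number $\min\{n_\kappa(\mathbf z),H\}$ for $\kappa=c(\mathbf z',w')$, for every tuple $(\mathbf z',w')$;
- (b) whether $y=i+\Sigma_u(\mathbf z)$, for every $u\le H$ and every $i\le KH$.

This colouring is definable without advice. It has at most $(H+1)^K\,2^{(H+1)(KH+1)}$ colours, which is elementary in $L$.

Let $\Lambda$ be the set of colours of $c$ on which $\psi$ holds. The data (a) determine the list $\kappa_1,\dots,\kappa_k$. They also determine the sum $i\le KH$ of the numbers $n_\kappa(\mathbf z)$ over the colours $\kappa\in\Lambda$ that are not heavy. Let $u$ be the product of the $p_j$ with $\kappa_j\in\Lambda$. Then exactly $i+\Sigma_u(\mathbf z)$ elements $w$ satisfy $\psi(\mathbf z,w)$. So (b) determines whether $\varphi(\mathbf z,y)$ holds. ∎

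### 4.4 Two Examples

**Proposition 4.8.**

1. *The relation $\{2^i\mid i\in\mathbb N\}$ yields multiplication.*
2. *The Presburger-definable relations together with $P:=\{2^{2^i}\mid i\in\mathbb N\}$ do not yield multiplication.*

*Proof.* (1) The interval $[N,N^2]$ contains at least $k:=\lfloor\log_2N\rfloor-1$ intervals $[2^i,2^{i+1}-1]$, and each has at least $N$ points. By Lemma 4.1(2), $k$ is tiny. Since $N\le2^{k+2}$, Lemma 4.2 gives the assertion.

(2) We use the following consequence of Presburger cell decomposition [3]. Let $\pi(\mathbf z,w)$ be a Presburger-definable function with integer tuples as values, where $M$ is among the arguments $\mathbf z$. Then there are constants $J$ and $q$ such that, for each $\mathbf z$, the interval $[0,M]$ splits into $J$ possibly empty progressions of difference $q$. Their first points and lengths are Presburger-definable from $\mathbf z$. Along the $j$th progression, $\pi(\mathbf z,\cdot)$ has a constant increment that depends only on $j$.

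Suppose that multiplication is definable by a formula whose variables range over $[0,M]=[0,N^e]$. Take a large $N\in P$, and let $L:=\sqrt N$. The elements of $P$ in $[L+1,M]$ are among $N,N^2,\dots,N^e$. We treat these powers and $L$ as parameters.

We claim that for every formula $\psi(\mathbf z)$ there is a Presburger-definable function $\pi_\psi$ of $\mathbf z$ and the parameters, with values of norm $O(L)$, such that for each of these $N$ the value $\pi_\psi(\mathbf z)$ determines $[\![\psi(\mathbf z)]\!]$. For Presburger atoms, take the truth value. For $P(z)$, take $\min\{z,L+1\}$ and the results of testing $z$ for equality with the parameters. For Boolean connectives, concatenate.

For $y=\#w.\psi(\mathbf z,w)$, which also covers quantifiers, decompose $[0,M]$ for $\pi_\psi$. The progressions with nonzero increment have length at most $CL$, for a constant $C$. For each progression, record its length truncated at $CL$ and, if it is nonempty, its first $\pi_\psi$-value. For each set of progressions with zero increment, record $y$ minus their total length, clipped to $[-1,JCL+1]$. The first records determine which progressions with zero increment satisfy $\psi$, and how many points of the other progressions do. The second records then determine whether $y$ is the total. This proves the claim.

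Apply the claim to the formula $\psi(a,w)$ saying that $w\le N$ and $a$ divides $w$. Decompose for $\pi_\psi$, and take $a:=q+1$. Some progression has at least $N/J$ points in $[0,N]$. For large $N$, its increment must be zero, so $\psi(a,\cdot)$ is constant on it. But within $[0,N]$ it contains both multiples and non-multiples of $q+1$. This is a contradiction. ∎

## 5 Separation on Trees

**Theorem 5.1.** *Suppose that $\mathcal R$ does not yield multiplication. Let $r\ge1$, and let $\varphi(x)$ be an $\mathsf{MU}[\mathcal R]$-formula of width at most $r$. Then there are unlabelled trees $T^+,T^-$ of the same order, with vertices $v^+,v^-$, such that*

1. *$|\operatorname{Deg}(v^+)|=|\operatorname{Deg}(v^-)|=2r+2$;*
2. *$v^+\in\mathcal Q_2(T^+)$ and $v^-\notin\mathcal Q_2(T^-)$;*
3. *$T^+\models\varphi(v^+)$ if and only if $T^-\models\varphi(v^-)$.*

*Proof.* We may assume that $\mathcal R$ is finite and that $\varphi$ is flat, with number variables ranging over $[0,n^d]$. Our trees will have order $n=N^2$, so we use Section 4 with $e:=2d$. Let $m:=2r+1$, and let $g$ be the nesting depth of vertex-counting operators in $\varphi$.

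**The trees.** Let $A=(\boldsymbol\delta_1,\dots,\boldsymbol\delta_\Delta)$ be a list of $\Delta\ge2$ vectors in $[-W,W]^m$. We require $A$ to be *symmetric*, that is, every $\boldsymbol\delta$ occurs as often as $-\boldsymbol\delta$. Given a position for the root, we build a tree of *core* vertices on levels $0,\dots,g+3$, each with a *position* in $\mathbb Z^m$.

A core vertex at position $\mathbf a$ on a level below $g+3$ has exactly $\Delta$ core neighbours, at the positions
$$\mathbf a+\boldsymbol\delta_1,\ \dots,\ \mathbf a+\boldsymbol\delta_\Delta .$$
For a vertex other than the root, one of these neighbours is its parent. This is consistent because $A$ is symmetric. Different vertices may have the same position. Our choices below ensure that all positions lie in $[0,2N-1]^m$.

Each core vertex at position $\mathbf a$ receives $m$ further neighbours, its *registers*. To the $i$th register we attach $a_i+2iN$ leaves. Registers and leaves inherit the level and position of their core vertex. So each vertex has one of the *types* $\mathrm{core}$, $\mathrm{reg}_i$, $\mathrm{leaf}_i$, with $i\in[m]$.

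Finally, we attach a path to one core vertex on level $g+3$, to bring the order to exactly $N^2$. The vertices of this path play no further role.

**Translating $\varphi$ into arithmetic.** We encode $A$ as advice. List the $m\Delta$ coordinates of its vectors in order, add $W+1$ to each, and let $X$ be the set of partial sums of this sequence of positive integers. Then $X\subseteq[L]$ for $L:=m\Delta(2W+1)$. The rank of an element of $X$ is a unary count, and $m$ is a constant. So the relation $\mathbf a'=\mathbf a+\boldsymbol\delta_j$ between $\mathbf a,\mathbf a'$ and $j$ is defined by a fixed formula with advice.

For each subformula $\psi$ of $\varphi$ and each type $\tau$, we define a formula $\psi^\tau$ with advice. In place of a vertex variable, it has an $m$-tuple $\mathbf a$ of new number variables.

Numerical atoms are kept, with the powers of $\mathsf{ord}$ as parameters. Graph atoms contain only one vertex variable, so they are constant on unlabelled graphs, and we replace them by their truth values. The translation commutes with Boolean connectives and with quantification and counting over numbers.

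The formula $y=\#x'.(E(x,x')\wedge\psi(x',\mathbf y))$ is translated according to the type:
$$\begin{aligned}
\mathrm{core}:&\quad y=\#\{j\in[\Delta]\mid\psi^{\mathrm{core}}(\mathbf a+\boldsymbol\delta_j,\mathbf y)\}+\sum_{i=1}^m[\![\psi^{\mathrm{reg}_i}(\mathbf a,\mathbf y)]\!],\\
\mathrm{reg}_i:&\quad y=[\![\psi^{\mathrm{core}}(\mathbf a,\mathbf y)]\!]+(a_i+2iN)\,[\![\psi^{\mathrm{leaf}_i}(\mathbf a,\mathbf y)]\!],\\
\mathrm{leaf}_i:&\quad y=[\![\psi^{\mathrm{reg}_i}(\mathbf a,\mathbf y)]\!].
\end{aligned}\tag{5.A}$$
Indices $j$ with $\mathbf a+\boldsymbol\delta_j\notin[0,M]^m$ are not counted. These equations need only addition, case distinctions and unary counting. The formulas $\psi^\tau$ depend only on $\varphi$ and $r$. The numbers $N$, $W$ and $\Delta$ enter as parameters, and $A$ enters through $X$.

Every body $\psi$ of $\varphi$ has at most $r$ free number variables, which we list as an $r$-tuple $\mathbf y$. Apply Lemma 4.7 to the formulas $\psi^{\mathrm{core}}(\mathbf a,\mathbf y)$ for all bodies $\psi$. Here we treat the parameters as free variables and fix them afterwards. Taking the common refinement gives a formula $\gamma$ without advice and an elementary function $F$ with the following property.

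> $(*)$ For every list $A$ and every $N\ge F(L)$, some instance $c$ of $\gamma$ has at most $F(L)$ colours, and $c(\mathbf a,\mathbf y)$ determines $[\![\psi^{\mathrm{core}}(\mathbf a,\mathbf y)]\!]$ for all bodies $\psi$.

Let $s$ be the tiny function that Lemma 4.6 gives for $\gamma$. No list $A$ has been chosen so far.

**The two lists.** Let $\mathcal D:=[-s,s]^m\setminus\{\mathbf 0\}$. In variables $\mathbf Z=(Z_1,\dots,Z_m)$, consider the Laurent polynomial
$$\nu:=\prod_{\mathbf d\in\mathcal D}(1-\mathbf Z^{\mathbf d})(1-\mathbf Z^{-\mathbf d})=\sum_{\boldsymbol\delta}\nu_{\boldsymbol\delta}\mathbf Z^{\boldsymbol\delta}.$$
Let $A^+$ contain each $\boldsymbol\delta$ exactly $\max\{\nu_{\boldsymbol\delta},0\}$ times, and let $A^-$ contain it $\max\{-\nu_{\boldsymbol\delta},0\}$ times.

Both lists are symmetric. They have the same length $\Delta\le4^{|\mathcal D|}$, because $\nu(1,\dots,1)=0$. The constant term $\nu_{\mathbf 0}$ is the sum of the squared coefficients of $\prod_{\mathbf d}(1-\mathbf Z^{\mathbf d})$. This product is nonzero and vanishes at $(1,\dots,1)$, so $\nu_{\mathbf 0}\ge2$. Hence $\Delta\ge2$, and
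$$\mathbf 0\text{ occurs in }A^+\text{ but not in }A^-.\tag{5.B}$$

Let $W:=2s|\mathcal D|$. All exponent vectors of $\nu$, and of every product of some of its factors, lie in $[-W,W]^m$. Put $S:=2(g+3)W$ and $K:=F(L)$. By Lemma 4.2(1), $\Delta,W,L,S$ and $K$ are tiny.

Choose $N\in\mathcal N$ so large that Lemma 4.6 applies with these $S$ and $K$, and that
$$N>\max\{S,\ K,\ \Delta+m,\ (2m+3)^2\Delta^{g+4}\}.$$
From now on, **$X$ encodes $A^+$**. Take $c$ from $(*)$, and take the point $\mathbf b$ that Lemma 4.6 gives for $c$.

Let $T^+$ and $T^-$ be the trees for $A^+$ and $A^-$, with roots $v^+$ and $v^-$ at the centre of the box $\mathbf b+[0,S]^m$. All positions lie in this box, and hence in $[0,2N-1]^m$. Each tree has at most $\Delta^{g+4}$ core vertices. Each of them accounts for at most $(2m+3)^2N$ vertices, including its registers and leaves. So padding to order $N^2$ is possible.

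*Claim 1. Let $\psi$ be a body, let $\mathbf y\in[0,M]^r$, and let $\mathbf a$ be the position of a vertex of level at most $g$ in either tree. Then*
$$\sum_{\boldsymbol\delta\text{ in }A^+}[\![\psi^{\mathrm{core}}(\mathbf a+\boldsymbol\delta,\mathbf y)]\!]=\sum_{\boldsymbol\delta\text{ in }A^-}[\![\psi^{\mathrm{core}}(\mathbf a+\boldsymbol\delta,\mathbf y)]\!].$$

*Proof.* Write $\chi(\mathbf a'):=[\![\psi^{\mathrm{core}}(\mathbf a',\mathbf y)]\!]$. By $(*)$ and the choice of $\mathbf b$, there is a $\mathbf d\in\mathcal D$ with $\chi(\mathbf a'+\mathbf d)=\chi(\mathbf a')$ for all $\mathbf a'$ in the box. Factor $\nu=(1-\mathbf Z^{\mathbf d})\nu'$. The difference of the two sums is
$$\sum_{\boldsymbol\delta}\nu_{\boldsymbol\delta}\,\chi(\mathbf a+\boldsymbol\delta)=\sum_{\boldsymbol\delta}\nu'_{\boldsymbol\delta}\big(\chi(\mathbf a+\boldsymbol\delta)-\chi(\mathbf a+\boldsymbol\delta+\mathbf d)\big).$$
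If $\nu'_{\boldsymbol\delta}\neq0$, then $\|\boldsymbol\delta\|\le W$, so $\mathbf a+\boldsymbol\delta$ lies in the box. Hence every term on the right is zero. ⌟

*Claim 2. Let $\psi$ be a subformula of $\varphi$ whose vertex-counting operators have nesting depth $j$. Let $T\in\{T^+,T^-\}$, and let $v$ be a vertex of $T$ with type $\tau$, position $\mathbf a$ and level at most $g-j$. Then, for all values in $[0,M]$ of the free number variables,*
$$T\models\psi(v)\iff(\mathfrak A_N,X)\models\psi^\tau(\mathbf a).$$

*Proof.* We use induction on $\psi$. Only a vertex-counting operator needs an argument. In that case the neighbours of $v$ have level at most $g-(j-1)$, so the induction hypothesis applies to the body at each of them.

The equations (5.A) sum over exactly the types and positions of these neighbours, unless $v$ is a core vertex of $T^-$. For such a vertex, the true count of core neighbours is a sum over $A^-$, whereas (5.A) sums over $A^+$. The two sums are equal by Claim 1. ⌟

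The two roots have the same type and position. So Claim 2, applied to $\varphi$, proves (3).

For a core vertex $v$ on level $0$ or $1$ at position $\mathbf a$, we have
$$\operatorname{Deg}(v)=\{\Delta+m\}\cup\{a_i+2iN+1\mid i\in[m]\}.$$
Here $\Delta+m<N$ and $2iN<a_i+2iN+1\le2(i+1)N$. So this set has $m+1=2r+2$ elements, which proves (1), and it determines $\mathbf a$.

A register of the root has the degree set $\{1,\Delta+m\}$, which differs from that of the root. Hence the root is selected by $\mathcal Q_2$ exactly if it has a core neighbour at its own position. By (5.B), this holds in $T^+$ and fails in $T^-$. This proves (2). ∎

*Proof of Theorem 1.2.* By Theorem 3.2 and Lemma 3.3, assertion (1) implies (4) and (5). Since $\mathsf{GU}[\mathcal R]$ lies between $\mathsf{MU}[\mathcal R]$ and $\mathsf{GFO{+}C}[\mathcal R]$, (5) implies (2). Formula (1.A) shows that (2) implies (3).

Now suppose that (1) fails. Then (3) fails by Theorem 5.1. The same theorem shows that, for every $r\ge1$, no $\mathsf{MU}[\mathcal R]$-formula of width at most $r$ expresses $\mathcal Q_2^{2r+2}$. By Example 3.1, this query is expressible with width $2r+2$. So (4) fails as well. ∎

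Corollary 1.3 follows from Theorem 1.2 and Proposition 4.8.

**Remark 5.2.** Formula (1.A) uses no addition and no numbers beyond the order of the graph. So the case $\mathcal R=\emptyset$ of Theorem 5.1 also separates the two fragments of the classical counting logic whose number sort is just $([0,n],\le)$.

## 6 Conclusions

With unary counting, addition and polynomially bounded numbers, there are only two possibilities. If multiplication is definable, then passing a single number across each edge suffices to simulate every guarded formula. If it is not, then no fixed number of numbers suffices even for all modal queries, and no modal formula can compare the degree sets of two neighbours. The multiplication used in the hashing argument of Grohe and Rosenbluth is therefore necessary for their logical theorem.

Our lower bound concerns the logics. It does not by itself separate classes of GNNs, since summing numerical messages over neighbours is a stronger operation than unary counting.

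Two questions remain open. The first is whether the fragments still differ without multiplication if modal formulas may also count over all vertices of the graph. Our proof does not cover this case, because global counts can reveal the position of the root. The second is whether width $r+1$ is more expressive than width $r$, for every $r$, whenever multiplication is undefinable. We have proved this with $2r+2$ in place of $r+1$.
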